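# When Pruning Less Hurts: The Critical Condition Number of Lightweight Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lightweight federated learning (LTFL), every device computes its gradient at a magnitude-pruned copy of the global model. Existing analyses assume that the weights or gradients stay bounded, and suggest that every device should prune as little as possible. This paper asks whether pruning less is always safe. It is not. On least-squares problems, a common pruning ratio is stable however large it is, whereas giving one device a single extra weight can cause exponential divergence. For any number of devices with ratios in a prescribed range below one half, we derive the exact condition number at which stability for small learning rates is lost. It is asymptotic to $16(1-\rho_+)^2/(\rho_+-\rho_-)$ as the extreme ratios $\rho_-$ and $\rho_+$ approach each other. We also prove a convergence bound, with packet errors and gradient quantization, whose pruning term is governed by the spread $\rho_+-\rho_-$. Raising all ratios to a common level therefore removes the pruning gap at no cost in per-round delay or energy. A second exact threshold shows how these conclusions change for general strongly convex losses.

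## I. Introduction

Federated learning (FL) at the wireless edge involves devices whose processors, batteries and channels differ widely. Model pruning accommodates these differences by giving each device a model that it can afford. The LTFL framework of Hou *et al.* [1] combines device-specific magnitude pruning with gradient quantization and power control. It selects all three by minimizing a bound on the convergence gap.

This design leaves three issues open.

- *Assumed stability.* The bound presupposes $\mathbb E\|w^n\|^2\le D^2$. Whether such a $D$ exists depends on the ratios being optimized.
- *Interaction among devices.* The bound charges each ratio separately, through a term proportional to $D^2\sum_u\rho_u$. It cannot detect an effect of their differences.
- *Switching masks.* Magnitude pruning is discontinuous, so masks may change in every round even when the learning rate is small.

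Hence a stability theory is needed that accounts for the ratios jointly.

### A. Related Works

Several studies analyze gradients evaluated at pruned weights. Lin *et al.* [2] treated the single-device recursion under bounded gradients, with an error term involving the norm of the iterates. Zhou *et al.* [3] allowed different masks on different devices, also under bounded gradients. Tai *et al.* [4] described the single-device recursion as dual averaging and reported instability at very high sparsity.

Other works avoid boundedness assumptions by using random compression. Khaled and Richtárik [5] studied unbiased compression of the iterates with small variance. Shulgin and Richtárik [6] analyzed random subnetworks on heterogeneous quadratics and identified an irreducible bias. Their masks do not depend on the current weights.

Our proofs use several existing ideas. Zamani *et al.* [7] characterized the possible minimizers of a sum of smooth strongly convex functions. Their criterion is the static counterpart of our stability condition. Leinster and Willerton [8] computed the magnitude of a finite subset of the line, which supplies the hyperbolic tangent in our formula. Magnitude pruning is known to be a subgradient map [9]. Deducing convergence of averages from bounded weights is the principle behind herding [10].

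**Table I. Comparison with the closest analyses.**

| | [1] | [2] | [3] | [5] | [6] | This paper |
|---|---|---|---|---|---|---|
| Covers magnitude pruning | ✓ | ✓ | ✓ | | | ✓ |
| Heterogeneous devices | ✓ | | ✓ | | ✓ | ✓ |
| No assumed bound on weights or gradients | | | | ✓ | ✓ | ✓ |
| Exact threshold for unequal ratios | | | | | | ✓ |

### B. Motivations and Contributions

Theorem 2 of [1] assigns every device the smallest ratio allowed by its delay and energy budgets. This raises a question that, to our knowledge, has not been studied: *can a device harm training by pruning less, and if so, exactly when?* We answer it for least-squares losses, which include the training of a linear layer on fixed features.

- We find the critical condition number in closed form for every number of devices. Below it, boundedness of the weights can be proved. Above it, divergence occurs at arbitrarily small learning rates, even with perfect links.
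- We bound the error of the averaged pruned model without assuming bounded weights. Its floor vanishes with the spread of the ratios, whereas the floors in [1] and [2] vanish only with the pruning error itself.
- We give a feasible pruning rule with no pruning gap, and we determine the corresponding stability threshold for nonquadratic losses.

Section II gives the system model and Section III the convergence analysis. Sections IV and V formulate and solve the allocation problem. Section VI evaluates the results, and Section VII concludes.

## II. System Model

An edge server and $U\ge2$ devices train a model $w\in\mathbb R^V$ from a deterministic initial point $w^0$. Device $u$ holds $N_u$ samples. We write $\mathbb E_n$ for expectation given the history before round $n$.

### A. Transmission Model

The transmit power of device $u$ fixes its packet error rate $q_u\in[0,1)$. The reception indicator $\alpha_u^n$ equals one with probability $1-q_u$, independently across devices and rounds. The aggregation weights are

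$$\beta_u^n=\frac{N_u\alpha_u^n}{\sum_jN_j\alpha_j^n},$$

with $\beta_u^n=0$ if no packet arrives. Put $p=1-\prod_uq_u$ and $a_u=\mathbb E\beta_u^n/p$. Then $a_u>0$ and $\sum_ua_u=1$.

### B. Wireless Federated Learning Model

Except in Theorem 3, the local losses are

$$F_u(w)=\tfrac12w^\top A_uw-b_u^\top w,$$

with $A_u$ symmetric and positive definite. Define

$$A=\sum_ua_uA_u,\qquad w^\circ=A^{-1}\sum_ua_ub_u,\qquad b=\max_u\|b_u\|.$$

The point $w^\circ$ is the target of unpruned training over the same links. It minimizes the global loss whenever $a_u\propto N_u$, for instance when no packets are lost. Any difference between the two is a transmission bias that does not involve pruning.

### C. Model Pruning

For $\rho\in[0,1)$ with $\rho V$ an integer, $P_\rho w$ keeps the $(1-\rho)V$ entries of largest magnitude and zeroes the others. Ties are broken by index. Thus

$$\langle w,P_\rho w\rangle=\|P_\rho w\|^2\ge(1-\rho)\|w\|^2.\tag{1}$$

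Device $u$ uses the model $\hat w_u^n=P_{\rho_u}w^n$. Let $\rho_-$ and $\rho_+$ be the smallest and largest ratios, and set

$$\Delta=\rho_+-\rho_-,\qquad s=1-\rho_+,\qquad T=\frac{\Delta(1-\Delta)}{s^2}.$$

### D. Gradient Quantization

Each gradient passes through a random quantizer $\mathcal Q$. The global update is

$$w^{n+1}=w^n-\eta\bar g^n,\qquad \bar g^n=\sum_u\beta_u^n\,\mathcal Q\big(\nabla F_u(\hat w_u^n)\big).\tag{2}$$

We call the system *noiseless* if all $q_u=0$ and $\mathcal Q$ is the identity. We call it *stable* if $\sup_n\mathbb E\|w^n\|^2<\infty$ for every $w^0$.

**Remark 1.** Equation (2) is the recursion analyzed in Appendix A of [1]. As in [2], the whole gradient at the pruned model updates the dense model. Masking the gradient as well gives a different recursion, which we do not treat.

## III. Convergence Analysis of FL

### A. Basic Assumptions

- **Assumption 1.** $\mu I\preceq A_u\preceq LI$ for all $u$, where $0<\mu<L$. We write $\kappa=L/\mu$.
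- **Assumption 2.** The quantizer uses fresh randomness, independent of the channel. For some $B\ge1$, it satisfies $\mathbb E\mathcal Q(g)=g$ and $\|\mathcal Q(g)\|\le B\|g\|$.

Stochastic rounding of the magnitudes to $2^\delta$ uniform levels between their minimum and maximum satisfies Assumption 2 with $B=1+\sqrt V/(2^\delta-1)$. Assumption 1 is equivalent to

$$A_u=c(I-\tau S_u),\qquad c=\frac{L+\mu}2,\qquad \tau=\frac{\kappa-1}{\kappa+1},\tag{3}$$

with $S_u$ symmetric and $\|S_u\|\le1$.

### B. Convergence Analysis

Define

$$\Psi_U(T)=(U-1)\tanh\frac{\ln(1+T)}{4(U-1)},\qquad K_U(T)=\frac{\sqrt{1+\Psi_U(T)}+1}{\sqrt{1+\Psi_U(T)}-1},\tag{4}$$

with $K_U(0)=\infty$. The function $K_U(T)$ is nonincreasing in both $U$ and $T$. Moreover,

$$\kappa<K_U(T)\iff\tau\sqrt{1+\Psi_U(T)}<1\iff\Psi_U(T)<\frac{4\kappa}{(\kappa-1)^2}.\tag{5}$$

Three lemmas prepare the main theorem. The first follows from [8, Theorem 4].

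**Lemma 1.** Let $0<\sigma_1\le\dots\le\sigma_U\le(1+T)\sigma_1$, and let $C_{uj}=\min(\sigma_u,\sigma_j)/\sqrt{\sigma_u\sigma_j}$. For every $x\in\mathbb R^U$,

$$\Big(\sum_ux_u\Big)^2\le\big(1+\Psi_U(T)\big)\,x^\top Cx.$$

If the $\sigma_u$ form a geometric progression with $\sigma_U=(1+T)\sigma_1$, equality holds for some $x$ with positive entries.

*Proof:* See Appendix A. ∎

The second lemma limits how far the devices' time-averaged models can point in different directions, however the masks switch.

**Lemma 2.** Suppose $2\Delta(1-\Delta)\le s$. For arbitrary $w_1,\dots,w_\ell\in\mathbb R^V$, let $X_u=\frac1\ell\sum_n|P_{\rho_u}w_n|$, with absolute values taken entrywise. Then

$$\sum_ua_u\|X_u\|\le\sqrt{1+\Psi_U(T)}\;\Big\|\sum_ua_uX_u\Big\|.$$

*Proof:* See Appendix B. ∎

The third is a discrete, dimension-free version of the chain rule for convex functions along curves (see [11]). Its proof selects a scale by pigeonholing, as in quantitative differentiation [12].

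**Lemma 3.** Let $M\ge2$ be an integer and $\Lambda=M^{2M^2}$. Let $H$ be convex, and let $v_n\in\partial H(w_n)$ for $0\le n\le\Lambda$. Suppose $\|v_n\|\le r_1$ and $\|w_{n+1}-w_n\|\le r_2$ throughout. Then, for some $j\in\{1,\dots,M^2\}$, the partition of $\{0,\dots,\Lambda-1\}$ into consecutive blocks $\mathcal I$ of length $M^{2j}$ satisfies

$$H(w_\Lambda)-H(w_0)\le\sum_{\mathcal I}\Big\langle\bar v_{\mathcal I},\sum_{n\in\mathcal I}(w_{n+1}-w_n)\Big\rangle+\frac{6r_1r_2\Lambda}M,$$

where $\bar v_{\mathcal I}$ is the mean of $v_n$ over $\mathcal I$.

*Proof:* See Appendix C. ∎

**Theorem 1 (critical condition number).** Let $\kappa^*=K_U(T)$.

(a) Suppose that $\rho_+\le1/2$ or $\kappa\ge26$. If $\kappa<\kappa^*$, every system satisfying Assumptions 1 and 2 is stable for $0<\eta\le\eta_0$. Here $\eta_0>0$ depends only on $L,\kappa,U,\rho_\pm,p$ and $B$.

(b) Let $0\le\rho_-<\rho_+<1$ be rational. Suppose that $0<\eta<1/\mu$ and

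$$\kappa>K_U\big(T/(1+\eta\mu)^2\big).\tag{6}$$

Then there is a noiseless system with these extreme ratios, satisfying Assumption 1 with all $b_u=0$, such that

$$\|w^n\|=(1+\eta\lambda)^n\|w^0\|$$

for some $\lambda>0$ and $w^0\ne0$. If $\kappa>\kappa^*$, condition (6) holds for all sufficiently small $\eta$. If $\kappa>\kappa^*$ and $\rho_-=0$, a single system diverges for every $\eta>0$.

*Proof:* See Appendices D and E. ∎

**Remark 2.** The condition $\rho_+\le1/2$ covers the whole range used in the experiments of [1]. In part (b), all local losses have the same minimizer, so the divergence comes from unequal ratios interacting with unequal curvatures. The allocation recommended by the bound of [1] can thus violate the boundedness hypothesis of that bound.

**Corollary 1 (one extra weight).** Let $V$ be even, $\kappa\ge14V$ and $0<\eta\le1/L$. There are a noiseless two-device problem and an initial point with the following property. If both devices keep $V/2$ weights, $w^n$ converges geometrically to the minimizer. If the second device keeps $V/2+1$ weights, $w^n$ diverges geometrically.

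*Proof:* With the extra weight, $T=4(V-1)/V^2\in[2/V,1]$. For $x\le1$ we have $\Psi_2(x)=x/(1+\sqrt{1+x})^2\ge x/6$. Since $\eta\mu\le1/\kappa$ and $\kappa\ge14V\ge28$,

$$\Psi_2\Big(\frac T{(1+\eta\mu)^2}\Big)\ge\frac{\kappa^2}{3V(\kappa+1)^2}>\frac{4\kappa}{(\kappa-1)^2}.$$

Thus (6) holds. For $U=2$, the construction in Appendix E works in the given dimension $V$. Convergence with equal ratios follows from Theorem 4(b) below. ∎

The learning rate in Theorem 1(a) is extremely small. The next theorem gives an explicit rate and an error bound under a condition that is asymptotically equivalent. Its output is the running average

$$\bar w^\Omega=\frac1\Omega\sum_{n=0}^{\Omega-1}\frac{P_{\rho_-}w^n+P_{\rho_+}w^n}2,$$

which the server can maintain without extra communication.

**Theorem 2 (convergence gap).** Let Assumptions 1 and 2 hold, and let $\rho_+<1$. Put

$$\theta=\frac{(\kappa+1)\sqrt\Delta}{4s\sqrt\kappa},\qquad \gamma=1-\theta-\frac{2\eta B^2L^2}\mu,\qquad R^2=\frac{\|w^\circ\|^2}{\gamma^2}+\frac{2\eta sB^2b^2}{\mu\gamma}.$$

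If $\gamma>0$, then $\mathbb E\|w^n\|^2\le D^2:=\kappa\max\{\|w^0\|^2,R^2/s^2\}$ for all $n$, and

$$\big(\mathbb E\|\bar w^\Omega-w^\circ\|^2\big)^{1/2}\le\theta\sqrt{R^2+\frac{\|w^0\|^2}{\eta p\gamma\mu\Omega}}+\frac{2D}{\eta p\mu\Omega}+\frac{B(LD+b)}{\mu\sqrt{p\Omega}}.\tag{7}$$

The same holds if the ratios are chosen anew in $[\rho_-,\rho_+]$ before each round.

*Proof:* See Appendix F. ∎

**Remark 3.** Letting $\Omega\to\infty$ and then $\eta\to0$ in (7) leaves the floor $\frac\theta{1-\theta}\|w^\circ\|$, which vanishes with $\Delta$. As $\Delta\to0$ with $s$ fixed, both $\kappa^*$ and the condition number at which $\theta=1$ are asymptotic to $16s^2/\Delta$. The condition $\theta<1$ is therefore asymptotically sharp, including its constant.

For general losses, the level of pruning matters even when the spread is zero.

**Theorem 3 (nonquadratic losses).** Replace Assumption 1 by the requirement that each $F_u$ be $\mu$-strongly convex and $L$-smooth. Let $\rho_c=4\kappa/(\kappa+1)^2$.

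(a) If $\rho_+<\rho_c$, the system is stable for all sufficiently small $\eta$.

(b) If $\rho_->\rho_c$, there is one such loss, shared by all devices, for which $\mathbb E\|w^n\|$ grows exponentially. This holds for every $\eta>0$ and every $w^0$ with positive coordinate sum.

*Proof:* See Appendix G. ∎

## IV. Performance Evaluation and Problem Formulation

In the cost model of [1], the delay and energy spent by device $u$ in a round are proportional to $1-\rho_u$. Once powers and quantization levels are fixed, the budgets reduce to lower bounds $\rho_u\ge\underline\rho_u$. We round these up to multiples of $1/V$ and assume that they do not exceed the permitted maximum $\rho^{\max}<1$.

Minimizing $\sum_u\rho_u$ gives $\rho_u=\underline\rho_u$, so differences in device resources become differences in ratios. For least-squares losses, Theorems 1 and 2 lead instead to

$$\min_{\rho_1,\dots,\rho_U}\ \frac{\max_u\rho_u-\min_u\rho_u}{(1-\max_u\rho_u)^2}\qquad\text{s.t.}\quad\underline\rho_u\le\rho_u\le\rho^{\max}.\tag{8}$$

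## V. Algorithm Design

Problem (8) has optimal value zero, attained by the *leveling rule*

$$\rho_u=\max_j\underline\rho_j\quad\text{for all }u.$$

The server runs (2) with this ratio and outputs $\bar w^\Omega$. No device spends more time or energy per round than it does with $\rho_u=\underline\rho_u$.

**Theorem 4.** Let Assumptions 1 and 2 hold, with a common pruning ratio $\rho<1$.

(a) If $0<\eta<\mu/(2B^2L^2)$, the system is stable and $\mathbb E\|\bar w^\Omega-w^\circ\|^2=O(1/\Omega)$.

(b) If the system is noiseless and $0<\eta<2/L$, it is stable and $\|\bar w^\Omega-w^\circ\|^2=O(1/\Omega^2)$. If also $w^\circ=0$, then $w^n\to0$ geometrically.

*Proof:* See Appendix H. ∎

Thus the average of the sparse models recovers the dense solution, even if each device keeps only one weight.

## VI. Numerical Results

The results in this section are evaluations of formulas, not training experiments.

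### A. A Two-Weight Example

Consider a noiseless system with $N_1=N_2$, $b_1=b_2=0$ and

$$A_1=\begin{pmatrix}1&-8\\-8&65\end{pmatrix},\qquad A_2=\begin{pmatrix}2&-6\\-6&20\end{pmatrix}.$$

Both matrices are positive definite with eigenvalues below $66$. Let $0<\eta\le1/66$. If each device keeps one weight, then $w^n\to0$ by Theorem 4(b).

Now let device 2 keep both weights. On the cone $w_1>w_2>0$, the update becomes

$$w\mapsto w-\frac\eta2\begin{pmatrix}3&-6\\-14&20\end{pmatrix}w.$$

This linear map sends $(1,0)$ and $(1,1)$ into the cone, so the cone is invariant. It multiplies $7w_1+2w_2$ by $1+\eta/2$. Training therefore diverges from an open set of initial points.

### B. Impact of the Pruning Range

**Table II. Condition-number limits for $U=30$ devices.**

| $[\rho_-,\rho_+]$ | Exact threshold $\kappa^*$ | Limit of $\theta<1$ |
|---|---|---|
| $[0,\,0.5]$ | 25.0 | 5.8 |
| $[0.4,\,0.5]$ | 54.0 | 38.0 |
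| $[0,\,0.1]$ | 153.9 | 127.6 |
| $[0.49,\,0.5]$ | 414.0 | 398.0 |
| $[0.5,\,0.5]$ | $\infty$ | $\infty$ |

The first row uses the device count and permitted range of [1]. Devices that all prune between 49% and 50% tolerate a larger condition number than devices that prune between 0% and 10%.

## VII. Conclusion

Pruning less on some devices can destabilize LTFL. For least-squares losses, we determined the critical condition number, bounded the convergence gap through the spread of the ratios, and showed that leveling the ratios removes the pruning gap.

Theorem 1 does not settle the boundary case $\kappa=\kappa^*$, and its stability part excludes the region where both $\rho_+>1/2$ and $\kappa<26$. The threshold is a worst-case one. When $\rho_->0$, our divergent instance depends on $\eta$ and uses a specially chosen initial point. Theorem 3 shows that leveling alone does not stabilize arbitrary losses, and its value for neural networks remains to be tested.

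## Appendix A: Proof of Lemma 1

Set $h_0=h_U=1$ and, for $1\le u<U$,

$$h_u=\frac{\sqrt{\sigma_{u+1}}-\sqrt{\sigma_u}}{\sqrt{\sigma_{u+1}}+\sqrt{\sigma_u}}=\tanh\Big(\frac14\ln\frac{\sigma_{u+1}}{\sigma_u}\Big).$$

Let $\omega_u=(h_{u-1}+h_u)/2$, the weighting of [8]. We have $h_u(C_{uj}+C_{u+1,j})=|C_{u+1,j}-C_{uj}|$. As a function of $u$, the entry $C_{uj}$ increases to $1$ at $u=j$ and then decreases. Hence

$$2(C\omega)_j=C_{1j}+C_{Uj}+\sum_{u<U}|C_{u+1,j}-C_{uj}|=2.$$

The matrix $C$ is the Gram matrix of the normalized indicators of the intervals $[0,\sigma_u]$, so it is positive semidefinite. By Cauchy–Schwarz,

$$\Big(\sum_ux_u\Big)^2=(\omega^\top Cx)^2\le(\omega^\top C\omega)(x^\top Cx)=\Big(1+\sum_{u=1}^{U-1}h_u\Big)x^\top Cx.$$

Since $\tanh$ is increasing and concave on $[0,\infty)$, the last sum is at most $\Psi_U(T)$. For the stated geometric progression, $x=\omega$ gives equality when $T>0$. When $T=0$, every $x$ gives equality. ∎

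## Appendix B: Proof of Lemma 2

Order the devices by decreasing ratio, so that $0\le X_1\le\dots\le X_U$ entrywise. The claim is trivial if $X_U=X_1$, so assume otherwise. Then $\Delta>0$ and $X_1\neq0$.

*Step 1: $\|X_U-X_1\|^2\le T\|X_1\|^2$.* Let $t_n$ be the $sV$-th largest magnitude in $w_n$, and let $\bar t$ be the mean of the $t_n$. Since $X_U\ne X_1$, we have $\bar t>0$.

Average the indicators of the $sV$ largest positions of $w_n$ with weights proportional to $t_n$, and call the result $m$. Define $d$ in the same way from the next $\Delta V$ positions. Entrywise,

$$X_1\ge\bar t\,m,\qquad 0\le X_U-X_1\le\bar t\,d,\qquad m+d\le\mathbf 1.$$

It suffices to prove $\|d\|^2\le T\|m\|^2$.

For the rest of this step, divide the inner product by $V$. Then $\langle m,\mathbf 1\rangle=s$ and $\langle d,\mathbf 1\rangle=\Delta$. With $o=\langle m,d\rangle\ge0$,

$$0<\|d\|^2\le\langle d,\mathbf 1-m\rangle=\Delta-o,\qquad\|\mathbf 1-d\|^2\le1-\Delta-o.$$

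The inequalities $2\Delta(1-\Delta)\le s\le1-\Delta$ imply $\Delta\le1/2$. Hence $o<\Delta\le s\le1-\Delta$. Applying Cauchy–Schwarz to $\langle m,\mathbf 1-d\rangle=s-o$ gives

$$\frac{\|d\|^2}{\|m\|^2}\le\frac{(\Delta-o)(1-\Delta-o)}{(s-o)^2}=T\,\frac{(1-\frac o\Delta)(1-\frac o{1-\Delta})}{(1-\frac os)^2}.$$

By the arithmetic–geometric mean inequality, the last numerator is at most $\big(1-\frac o{2\Delta(1-\Delta)}\big)^2\le(1-\frac os)^2$. This proves Step 1.

*Step 2: comparison of angles.* Put $\sigma_u=\|X_1\|^2+\|X_u-X_1\|^2$. By Step 1, these numbers satisfy the hypothesis of Lemma 1. Nonnegative vectors have nonnegative inner products, so for $u<j$,

$$\|X_u\|^2\ge\sigma_u,\qquad\|X_j-X_u\|^2\le\sigma_j-\sigma_u,\qquad\langle X_u,X_j-X_u\rangle\ge0.$$

The angle between $X_u$ and $X_j$ is therefore acute, with squared tangent at most $(\sigma_j-\sigma_u)/\sigma_u$. Its cosine is at least $C_{uj}$. With $x_u=a_u\|X_u\|$, we obtain $\|\sum_ua_uX_u\|^2\ge x^\top Cx$, and Lemma 1 finishes the proof. ∎

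## Appendix C: Proof of Lemma 3

By rescaling, take $r_1=r_2=1$. Let $d_n=w_{n+1}-w_n$. Let $E_j$ replace a sequence by its means over consecutive blocks of length $M^{2j}$. These are nested orthogonal projections, so

$$\sum_{j=1}^{M^2}\sum_n\|(E_{j-1}d-E_jd)_n\|^2\le\sum_n\|d_n\|^2\le\Lambda.$$

For some $j$, the sequence $e=E_{j-1}d-E_jd$ therefore satisfies $\sum_n\|e_n\|^2\le\Lambda/M^2$. By Cauchy–Schwarz, $\sum_n\|e_n\|\le\Lambda/M$.

Put $\ell=M^{2j}$ and $h=\ell/M$. Fix a block $\mathcal I=\{a,\dots,a+\ell-1\}$ with mean increment $\bar d$. For $a+h\le n<a+\ell$,

$$w_n-w_{n-h}=h\bar d+\sum_{i=n-h}^{n-1}e_i+\sum_{i=n-h}^{n-1}(d-E_{j-1}d)_i.$$

The last sum vanishes over each complete block of length $h/M$. At most $h/M$ indices remain, so its norm is at most $2h/M$. The subgradient inequality gives

$$H(w_n)-H(w_{n-h})\le\langle v_n,w_n-w_{n-h}\rangle\le h\langle v_n,\bar d\rangle+\sum_{i=n-h}^{n-1}\|e_i\|+\frac{2h}M.$$

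Sum over these $n$ and divide by $h$. The left side becomes the mean of $H(w_n)$ over the last $h$ indices of $\mathcal I$, minus its mean over the first $h$ indices. Since $|H(w_{n+1})-H(w_n)|\le1$, this is at least $H(w_{a+\ell})-H(w_a)-2h$. Extending the sum of $\langle v_n,\bar d\rangle$ to all of $\mathcal I$ costs at most $h$. Hence

$$H(w_{a+\ell})-H(w_a)\le\langle\bar v_{\mathcal I},\ell\bar d\rangle+\frac{5\ell}M+\sum_{i\in\mathcal I}\|e_i\|.$$

Summing over the blocks proves the lemma. ∎

## Appendix D: Proof of Theorem 1(a)

We first check the hypothesis of Lemma 2. If $s\ge1/2$, then $2\Delta(1-\Delta)\le1/2\le s$. Otherwise $26\le\kappa<K_U(T)$. Since $K_U(1)\le K_2(1)<26$, this forces $T<1$, and $2\Delta(1-\Delta)=2Ts^2\le s$.

By (5), $\vartheta=\tau\sqrt{1+\Psi_U(T)}<1$. Set

$$\nu=\frac{p(1-\vartheta)s^2}{16},\qquad M=\Big\lceil\frac{52B}\nu\Big\rceil,\qquad\Lambda=M^{2M^2},\qquad\eta_0=\frac1{3BLM\Lambda}.$$

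We use the Lyapunov function

$$H(w)=\frac12\sum_ua_u\|P_{\rho_u}w\|^2,\qquad\frac s2\|w\|^2\le H(w)\le\frac12\|w\|^2.$$

Each summand is a maximum of convex quadratics, taken over supports of a fixed size. Thus $H$ is convex and $v^n=\sum_ua_u\hat w_u^n\in\partial H(w^n)$.

*Step 1: movement over $\Lambda$ rounds.* Let $r=\max\{\|w^0\|,Mb/L\}$. If $r=0$, all iterates vanish, so assume $r>0$. Induction on $n$ gives, surely, for $n\le\Lambda$,

$$\|w^n-w^0\|\le r/M,\qquad\|w^n\|\le2r,\qquad\|\bar g^n\|\le B(2Lr+b)\le3BLr.\tag{D.1}$$

In Steps 2 and 3 we assume $\|w^0\|\ge Mb/L$, so that $r=\|w^0\|$.

*Step 2: descent on every block.* Fix a block $\mathcal I\subseteq\{0,\dots,\Lambda-1\}$. Let $\bar x_u$, $X_u$ and $\bar v$ be the means of $\hat w_u^n$, $|\hat w_u^n|$ and $v^n$ over $\mathcal I$. Let $\Sigma$ be a diagonal matrix of signs $\pm1$ with $\Sigma|w^0|=w^0$. Put $Y_u=\Sigma X_u$ and $Y=\sum_ua_uY_u$. By (3) and Lemma 2,

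$$\Big\langle Y,\sum_ua_uA_uY_u\Big\rangle\ge c\|Y\|^2-c\tau\|Y\|\sum_ua_u\|Y_u\|\ge c(1-\vartheta)\|Y\|^2.$$

Next, $\langle Y,w^0\rangle\ge\langle\bar v,w^0\rangle$. By (1) and (D.1),

$$\langle v^n,w^0\rangle\ge s(1-1/M)^2r^2-2r^2/M\ge sr^2/2.$$

Hence $\|Y\|\ge sr/2$.

If an entry of $w^n$ has the sign opposite to that in $\Sigma$, its magnitude is at most that of the corresponding entry of $w^n-w^0$. Therefore $\|\bar x_u-Y_u\|\le2r/M$. All of $\bar x_u,Y_u,\bar v,Y$ have norm at most $2r$. Using $c\ge L/2$ and $b\le Lr/M$, we conclude that

$$p\Big\langle\bar v,\sum_ua_u(A_u\bar x_u-b_u)\Big\rangle\ge\Big(2\nu-\frac{10}M\Big)Lr^2.\tag{D.2}$$

*Step 3: drift.* Write

$$\bar g^n=p\sum_ua_u(A_u\hat w_u^n-b_u)+\xi^n.$$

The $\xi^n$ are martingale differences with $\mathbb E\|\xi^n\|^2\le(3BLr)^2$. Apply Lemma 3 to each sample path, with $r_1=2r$ and $r_2=3\eta BLr$. By (D.2),

$$H(w^\Lambda)-H(w^0)\le-\eta\Lambda Lr^2\Big(2\nu-\frac{10+36B}M\Big)+2\eta r\sum_{\mathcal I}\Big\|\sum_{n\in\mathcal I}\xi^n\Big\|.$$

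The partition is random, but the fixed partition into blocks of length $M^2$ always refines it. By the triangle inequality and orthogonality of martingale differences, the last sum has expectation at most $(\Lambda/M^2)\cdot3BLrM$. Since $10+42B\le52B\le\nu M$,

$$\mathbb EH(w^\Lambda)\le H(w^0)-\eta\Lambda\nu Lr^2\le(1-\zeta)H(w^0),\qquad\zeta=2\eta\Lambda\nu L\in(0,1).$$

*Step 4: iteration.* If instead $\|w^0\|<Mb/L$, then (D.1) gives $H(w^\Lambda)\le2(Mb/L)^2$. Restarting the argument at multiples of $\Lambda$ therefore yields

$$\mathbb EH(w^{(j+1)\Lambda})\le(1-\zeta)\,\mathbb EH(w^{j\Lambda})+2(Mb/L)^2.$$

This sequence is bounded, and (D.1) controls the intermediate rounds. ∎

## Appendix E: Proof of Theorem 1(b)

We construct a model that each round enlarges by a fixed factor and rearranges cyclically. The cycle is of the type found in leaky sigma–delta modulators [13].

Put $\epsilon=\eta\mu\in(0,1)$. Write $s/(1-\Delta)=k/\ell$ in lowest terms, and let $t=\ell-k$. Then $t=0$ exactly when $\rho_-=0$. For $0\le i<\ell$, let $\chi_i=1$ if $i\ge t$, and $\chi_i=0$ otherwise.

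*Step 1: the cycle.* For $\lambda\ge0$, consider the equations

$$(1+\eta\lambda)y_{i+k}=(1-\epsilon\chi_i)y_i+h,\qquad i\in\mathbb Z/\ell\mathbb Z.\tag{E.1}$$

If $t=0$, then $k=\ell=1$, and we take $y_0=1$ and $h=\eta\lambda+\epsilon$.

Suppose $t\ge1$, and first take $h=1$. The map $i\mapsto i+k$ is a single cycle. Composing (E.1) around it gives an affine contraction with positive coefficients. Hence there is a unique solution, which is positive and continuous in $\lambda\ge0$.

Let $d_i=y_{i+1}-y_i$. If $i\notin\{t-1,\ell-1\}$, then $\chi_i=\chi_{i+1}$, so $d_{i+k}$ is a positive multiple of $d_i$. The residues $k-1,2k-1,\dots,(\ell-1)k-1$ cover $0,\dots,\ell-2$ and end at $t-1$. Thus $d_0,\dots,d_{\ell-2}$ all have the same sign. Subtracting the equations for $i=t-1$ and $i=t$ gives

$$(1+\eta\lambda)(y_{\ell-1}-y_0)=y_{t-1}-(1-\epsilon)y_t.\tag{E.2}$$

If the common sign were nonpositive, the left side would be nonpositive and the right side positive. Hence $y_0<\dots<y_{\ell-1}$.

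Rescale $y$ and $h$ so that $(y_{t-1}+y_t)/2=1$. Then (E.2) gives $y_{\ell-1}<y_0+\epsilon y_{t-1}<1+\epsilon$.

In both cases, define $\bar y=\frac1\ell\sum_iy_i$ and $\phi=\frac1\ell\sum_i\chi_iy_i$. The bound on $y_{\ell-1}$ and the average of (E.1) give

$$\phi\le\frac{(1+\epsilon)s}{1-\Delta},\qquad h=\eta\lambda\bar y+\epsilon\phi.\tag{E.3}$$

*Step 2: the ratios and the initial point.* Split the coordinates into a group $\mathcal G_1$ of size $(1-\Delta)V$ and groups $\mathcal G_u$ of sizes $f_uV$ for $2\le u\le U$. The $f_u$ are positive rationals with sum $\Delta$. Take $V$ such that all sizes are integers and $\ell$ divides $|\mathcal G_1|$. When $U=2$, any $V$ for which $\rho_\pm V$ are integers will do.

On $\mathcal G_1$, let $w^0$ consist of copies of $(y_0,\dots,y_{\ell-1})$. On $\mathcal G_u$, let it equal a constant $z_u$, where

$$y_t>z_2>\dots>z_U>y_{t-1}.\tag{E.4}$$

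If $t=0$, replace the last bound by $0$. Device $u$ keeps $(s+f_2+\dots+f_u)V$ weights, so the extreme ratios are $\rho_+$ and $\rho_-$. By (E.4), it keeps exactly the entries of $\mathcal G_1$ with $\chi_i=1$, together with $\mathcal G_2,\dots,\mathcal G_u$.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on each group. Then

$$X_u:=\Pi\hat w_u^0=\phi\mathbf 1_{\mathcal G_1}+\sum_{j=2}^uz_j\mathbf 1_{\mathcal G_j},\qquad\langle X_u,X_j\rangle=\min(\sigma_u,\sigma_j),$$

where $\sigma_u=V\big((1-\Delta)\phi^2+\sum_{j=2}^uf_jz_j^2\big)$.

Consider the limiting parameters $\lambda=0$ and $z_j=1$, and temporarily allow real $f_j$. Then $\sigma_U/\sigma_1=1+T_0$, where (E.3) gives

$$T_0=\frac\Delta{(1-\Delta)\phi^2}\ge\frac T{(1+\epsilon)^2}.$$

Choose the $f_j$ so that the $\sigma_u$ form a geometric progression. By the equality case of Lemma 1 and by (6), there are positive weights $a_u$ with sum one such that

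$$\frac{\|\sum_ua_uX_u\|}{\sum_ua_u\|X_u\|}=\frac1{\sqrt{1+\Psi_U(T_0)}}<\tau.$$

This quotient is continuous in $(\phi,z,f,a)$ and independent of $V$. We may therefore choose nearby rational $f_j$ and $a_u$, nearby $z_j$ satisfying (E.4), and finally a small $\lambda>0$, so that

$$e:=\frac{\sum_ua_uX_u+(\lambda/c)\Pi w^0}{\tau\sum_ua_u\|X_u\|}\quad\text{satisfies}\quad\|e\|\le1.$$

Take sample counts $N_u$ proportional to $a_u$.

*Step 3: the losses.* On the range of $\Pi$, let $S_u$ be $\|e\|$ times a reflection, or the identity, that takes the direction of $X_u$ to that of $e$. Then $S_u$ is symmetric, $\|S_u\|\le1$ and $S_uX_u=\|X_u\|e$.

Let $A_u$ equal $c(I-\tau S_u)$ on the range of $\Pi$ and $\mu I$ on its orthogonal complement. Let $b_u=0$. Assumption 1 holds, and

$$\sum_ua_uA_uX_u=-\lambda\Pi w^0.$$

*Step 4: the orbit.* The vector $(I-\Pi)\hat w_u^0$ is the same for every $u$. It vanishes outside $\mathcal G_1$ and equals $\chi_iy_i-\phi$ at a coordinate carrying $y_i$. Therefore

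$$w^1=w^0+\eta\lambda\Pi w^0-\epsilon(I-\Pi)\hat w_1^0.$$

An entry $z_u$ becomes $(1+\eta\lambda)z_u$. By (E.1) and (E.3), an entry $y_i$ becomes

$$(1-\epsilon\chi_i)y_i+\eta\lambda\bar y+\epsilon\phi=(1+\eta\lambda)y_{i+k}.$$

Thus $w^1/(1+\eta\lambda)$ is a rearrangement of $w^0$ within $\mathcal G_1$. The calculation does not depend on that arrangement, and the update is positively homogeneous. Induction gives $\|w^n\|=(1+\eta\lambda)^n\|w^0\|$.

If $\rho_-=0$, then $\phi=1$, $T_0=T$ and $(I-\Pi)\hat w_u^0=0$. The construction then requires only $\kappa>\kappa^*$ and does not depend on $\eta$. It gives $w^n=(1+\eta\lambda)^nw^0$ for every $\eta>0$. ∎

## Appendix F: Proof of Theorem 2

We first record a weighted quadratic version of [7, Theorem 5.1]:

$$\max_u\|x_u\|\le r,\quad z=A^{-1}\sum_ua_uA_ux_u\quad\Longrightarrow\quad\|z\|\le\frac{\kappa+1}{2\sqrt\kappa}\,r.\tag{F.1}$$

Indeed, (3) gives

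$$\frac2c\langle z,A_u(z-x_u)\rangle\ge\|z\|^2+\|z-x_u\|^2-\|x_u\|^2-2\tau\|z\|\|z-x_u\|\ge(1-\tau^2)\|z\|^2-r^2.$$

The $a_u$-weighted sum of the left sides is zero, and $1-\tau^2=4\kappa/(\kappa+1)^2$. This proves (F.1).

In round $n$, put $x=P_{\rho_+}w^n$, $y=P_{\rho_-}w^n-x$ and $m^n=x+y/2$. Define

$$r_n^2=\langle w^n,m^n\rangle=\|x\|^2+\tfrac12\|y\|^2.$$

The ordering of the magnitudes and the nesting of the masks give

$$\|w^n\|\le\frac{r_n}{\sqrt s},\qquad\|y\|\le\sqrt{\frac\Delta s}\,r_n,\qquad\|\hat w_u^n\|^2\le2r_n^2,\qquad\|\hat w_u^n-m^n\|=\frac{\|y\|}2.$$

These hold for any ratios in $[\rho_-,\rho_+]$. Let $z^n=A^{-1}\sum_ua_uA_u\hat w_u^n$. Applying (F.1) to the vectors $\hat w_u^n-m^n$ yields

$$\|z^n-m^n\|\le\theta\sqrt s\,r_n,\qquad\langle w^n,z^n\rangle\ge(1-\theta)r_n^2.\tag{F.2}$$

We also have

$$\mathbb E_n\bar g^n=pA(z^n-w^\circ),\qquad\mathbb E_n\|\bar g^n\|^2\le pB^2(4L^2r_n^2+2b^2).$$

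Therefore $W_n=(w^n)^\top A^{-1}w^n$ satisfies

$$\begin{aligned}\mathbb E_nW_{n+1}&\le W_n-\eta p\Big(2\gamma r_n^2-\frac{2r_n\|w^\circ\|}{\sqrt s}-\frac{2\eta B^2b^2}\mu\Big)\\&\le W_n-\eta p\gamma\Big(r_n^2-\frac{R^2}s\Big),\end{aligned}\tag{F.3}$$

where the second line uses Young's inequality.

Since $r_n^2\ge s\mu W_n$ and $\eta p\gamma s\mu<1$, induction gives $\mathbb EW_n\le\max\{W_0,R^2/(s^2\mu)\}$. Together with $\mu W_n\le\|w^n\|^2\le LW_n$, this proves $\mathbb E\|w^n\|^2\le D^2$. Summing (F.3) gives

$$\frac s\Omega\sum_{n<\Omega}\mathbb Er_n^2\le R^2+\frac{\|w^0\|^2}{\eta p\gamma\mu\Omega}.\tag{F.4}$$

Finally, let $\xi^n=\bar g^n-\mathbb E_n\bar g^n$. Summing (2) yields

$$\bar w^\Omega-w^\circ=\frac1\Omega\sum_{n<\Omega}(m^n-z^n)+\frac{A^{-1}(w^0-w^\Omega)}{\eta p\Omega}-\frac{A^{-1}}{p\Omega}\sum_{n<\Omega}\xi^n.$$

We bound each term in root mean square. For the first, use (F.2) and (F.4). For the second, use $\mathbb E\|w^n\|^2\le D^2$. For the third, use orthogonality and $\mathbb E\|\xi^n\|^2\le pB^2(LD+b)^2$. These give the three terms of (7). ∎

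## Appendix G: Proof of Theorem 3

Note that $\rho_c=1-\tau^2$.

(a) Let $b=\max_u\|\nabla F_u(0)\|$. The map $x\mapsto\nabla F_u(x)-cx$ is $c\tau$-Lipschitz. Since $\sqrt s>\tau$, equation (1) gives, for $x=P_{\rho_u}w$,

$$\langle w,\nabla F_u(x)\rangle\ge c\|x\|(\|x\|-\tau\|w\|)-b\|w\|\ge c_1\|w\|^2-b\|w\|,$$

where $c_1=c\sqrt s(\sqrt s-\tau)>0$. Also $\|\bar g^n\|\le B(L\|w^n\|+b)$. By Young's inequality,

$$\mathbb E_n\|w^{n+1}\|^2\le(1-\eta pc_1+2\eta^2B^2L^2)\|w^n\|^2+\eta pb^2/c_1+2\eta^2B^2b^2.$$

The coefficient of $\|w^n\|^2$ lies in $(0,1)$ for small $\eta$, which proves stability.

(b) Let $e=\mathbf 1/\sqrt V$, and define $\psi\in(0,\pi/4)$ by $\cos2\psi=\sqrt{1-\rho_-}<\tau$. Let $\mathcal K$ be the circular cone with axis $e$ and half-angle $\psi$. The function

$$F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2$$

is $\mu$-strongly convex and $L$-smooth. Its gradient is $Lx-(L-\mu)\operatorname{proj}_{\mathcal K}x$.

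By Cauchy–Schwarz, every nonzero pruned model $x$ makes an angle $\varphi\in[2\psi,\pi]$ with $e$. Moreover,

$$\frac{\langle e,\nabla F(x)\rangle}{\|x\|}=f(\varphi):=L\cos\varphi-(L-\mu)\cos\psi\,\max\{\cos(\varphi-\psi),0\}.$$

For $2\psi\le\varphi\le\pi/2$,

$$f(\varphi)=c\big(\cos\varphi-\tau\cos(\varphi-2\psi)\big)\le c(\cos2\psi-\tau)\cos(\varphi-2\psi)<0.$$

For $\varphi>\pi/2$, we have $f(\varphi)\le L\cos\varphi<0$. By compactness, $f\le-c_0$ on $[2\psi,\pi]$ for some $c_0>0$. Using (1),

$$\mathbb E_n\langle e,w^{n+1}\rangle\ge\langle e,w^n\rangle+\eta pc_0\sqrt s\,\|w^n\|\ge(1+\eta pc_0\sqrt s)\langle e,w^n\rangle.$$

Since $\langle e,w^0\rangle>0$, exponential growth follows. ∎

## Appendix H: Proof of Theorem 4

Part (a) is Theorem 2 with $\Delta=\theta=0$.

For part (b), let $x^n=P_\rho w^n$, so that $w^{n+1}=w^n-\eta A(x^n-w^\circ)$. With $W_n$ as in Appendix F, equation (1) gives

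$$W_{n+1}\le W_n-2\eta\|x^n\|^2+\frac{2\eta}{\sqrt s}\|x^n\|\|w^\circ\|+\eta^2L\big(\|x^n\|+\|w^\circ\|\big)^2.$$

Apply Young's inequality to the cross terms and use $\|x^n\|^2\ge s\mu W_n$. For a constant $c_2$ independent of $n$,

$$W_{n+1}\le\Big(1-\frac{\eta(2-\eta L)s\mu}2\Big)W_n+c_2\|w^\circ\|^2.$$

Thus $w^n$ is bounded, and it tends to zero geometrically if $w^\circ=0$. Summing the updates gives

$$\bar w^\Omega-w^\circ=\frac{A^{-1}(w^0-w^\Omega)}{\eta\Omega},$$

which proves the stated rate. ∎
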